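# Capacitated Fair-Range Clustering: Constant-Factor Approximation in Polynomial Time with $(1+\epsilon)$ Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated fair-range clustering, facilities have individual capacities and belong to $t$ possibly intersecting groups. One opens at most $k$ facilities, keeps the number opened from each group within a prescribed range, and assigns the clients at minimum cost. For constant $t$, Gadekar and Thejaswi (2025) obtained polylogarithmic factors in polynomial time, and constant factors in time exponential in $k$.

We give a deterministic polynomial-time constant-factor approximation for $k$-median and $k$-means, for any constant number of intersecting groups and arbitrary capacities. The bound $k$ and every fair-range constraint hold exactly, and no facility is opened twice. A facility of capacity $\zeta$ receives at most $\lceil(1+\epsilon)\zeta\rceil$ clients, for any fixed $\epsilon>0$. This is the type of guarantee known for capacitated $k$-median without fairness.

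The result follows from a theorem for any constant number of knapsack constraints with polynomially bounded weights, none of which is violated. A restriction on the groups is necessary: with arbitrarily many disjoint groups, no finite factor is achievable for any $\epsilon<1$ unless $\mathsf P=\mathsf{NP}$.

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the total distance, or total squared distance, from clients to their centers. When the centers are people or institutions, two further requirements are common. Each center can serve only a limited number of clients, and the centers together should represent several demographic groups. Gadekar and Thejaswi [1] combined these requirements in *capacitated fair-range clustering*. Their motivating example is the selection of mentors who differ in availability and background.

They showed that the general problem is inapproximable, even when feasible solutions are easy to find. For a constant number of groups they gave two kinds of algorithms. The first embeds the metric into a tree, runs in polynomial time, and has stated factors $O(\log k)$ for $k$-median and $O(\log^2 k)$ for $k$-means. The second has factors $3+\epsilon$ and $9+\epsilon$, but takes time exponential in $k$.

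Without fairness, a third kind of guarantee is available. Demirci and Li [2] showed that a $(1+\epsilon)$ overload of the capacities suffices for a constant-factor approximation of $k$-median in polynomial time. Rounding algorithms of this kind rely on replacing a small facility by a larger one nearby. Fairness forbids that step when the two facilities belong to different groups.

Moreover, a single rounding decision can change a group count by an unbounded amount. A location might be served either by one red facility of capacity $q$ or by $q$ blue facilities of capacity one. This leads to the following question.

> **Question:** *Does a small overload suffice for a polynomial-time constant-factor approximation when the fair-range constraints must hold exactly?*

We show that it does. Our contributions are as follows, with proofs in the appendices.

**Hardness of Approximation.** We first record why the number of groups must be restricted. A standard construction from max-min allocation rules out every finite factor, for every $\epsilon<1$, on instances with disjoint groups and a star metric (Theorem 4.1).

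**Approximation Algorithms.** Our main result is a polynomial-time constant-factor approximation with $(1+\epsilon)$ overload for every constant number of intersecting groups (Theorem 5.1). It covers $k$-median, $k$-means and every other fixed integer power of the distances. We know of no earlier published constant factor for non-uniform capacities, even with two disjoint groups and an arbitrary constant overload.

We prove the result for any constant number of knapsack constraints with polynomially bounded weights (Theorem 5.2). It therefore also covers capacitated knapsack median and knapsack means with such weights, without exceeding the budget.

Section 2 discusses earlier work and Section 3 defines the problems. Section 4 states the hardness result, Section 5 presents the algorithm, and Section 6 discusses limitations.

## 2 Related work

**Constraints on the centers.** Without capacities, constant factors are known for matroid and knapsack median [3] and for fair-range clustering with disjoint groups [4]. Intersecting groups cause inapproximability [5], but admit algorithms parameterized by $k$ and $t$ together [6]. For a constant number of knapsack constraints, Gupta, Moseley and Zhou [7] obtain a constant factor while leaving a constant number of facilities fractional.

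**Capacities.** With no violation, the best published polynomial-time factor for capacitated $k$-median is $O(\log k)$ [8]. Constant factors with $(1+\epsilon)$ overload are due to Byrka, Rybicki and Uniyal [9] for uniform capacities and to Demirci and Li [2] in general. Dai and Li [10] recently gave simpler algorithms. For knapsack median with uniform capacities, Grover et al. [11] obtain a constant factor while exceeding the capacities by a factor $2+\epsilon$ and the budget by a factor $1+\epsilon$.

**Techniques we build on.** From [2, 9] we take two principles: nearly isolated regions are described by explicit configurations, and a few facilities can be dropped from a sufficiently large region. Ball growing was used for heterogeneous capacities in [12], which also relates such problems to max-min allocation. Our client allowances are a form of filtering [13], and we search for them with the round-or-cut method [14, 15]. Removing a small excess of facilities is in the spirit of Li and Svensson [16], although our mechanism is different.

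## 3 The Capacitated Fair-Range and Budgeted Clustering Problems

Let $C$ and $F$ be disjoint sets of clients and facilities, and let $n=|C\cup F|$. The metric $d$ is integer-valued, and distinct points may be at distance zero. Facility $f$ has an integer capacity $\zeta(f)\le n$.

Fix an integer $p\ge1$. A solution is a set $S\subseteq F$ with an assignment $\rho:C\to S$ that sends at most $\zeta(f)$ clients to each $f$. Its cost is $\sum_c d(c,\rho(c))^p$. The cases $p=1$ and $p=2$ are the median and means objectives.

**Definition 3.1 (Capacitated fair-range clustering [1]).** Given $k$, groups $G_1,\dots,G_t\subseteq F$ and bounds $\alpha_i\le\beta_i$, find a cheapest solution with $|S|\le k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$.

**Definition 3.2 (Capacitated budgeted clustering).** Given weights $\omega(f)\in\mathbb Z_{\ge0}^T$ and a budget $\kappa\in\{0,\dots,W\}^T$, where $W\ge1$, find a cheapest solution with $\omega(S):=\sum_{f\in S}\omega(f)\le\kappa$ in every coordinate.

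An *$\epsilon$-overloaded solution* satisfies all constraints on $S$, but may send $\lceil(1+\epsilon)\zeta(f)\rceil$ clients to $f$. We assume that the instance is feasible. Throughout, $\mathrm{OPT}$ denotes the optimum **without** overload.

## 4 On the Hardness of Approximation with Many Groups

Without capacities, any number of disjoint groups can be handled [4]. With capacities this fails, even when overload is allowed.

**Theorem 4.1.** *Fix $0<\epsilon<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds an $\epsilon$-overloaded fair-range solution within any finite factor of $\mathrm{OPT}$. This holds for disjoint groups on a star metric, even when feasible solutions are trivial to find.*

The proof recasts the factor-two hardness of max-min allocation [17] and appears in Appendix A.

## 5 Approximation Algorithms for a Constant Number of Groups

**Theorem 5.1.** *For fixed $t$, $p$ and $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm finds an $\epsilon$-overloaded solution of cost $O(\mathrm{OPT})$ for capacitated fair-range clustering. The exponent of the running time is $O(2^t)$.*

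We derive this from the following theorem.

**Theorem 5.2.** *For fixed $T$, $p$ and $\epsilon\in(0,1]$, a deterministic algorithm finds an $\epsilon$-overloaded solution of cost $O(\mathrm{OPT})$ for capacitated budgeted clustering. It runs in time $(nW)^{O(T)}$ times a polynomial in the input length.*

In cost bounds, $O(\cdot)$ hides factors that depend only on $T$, $p$ and $\epsilon$.

**Technical Overview.** Each facility of an optimal solution is of one of two kinds. Either many more clients than it serves lie within an affordable distance, or it belongs to a nearly isolated region, which we call an *island*. Facilities of the first kind can be opened fractionally and rounded later. Islands form a laminar family, so a dynamic program can track their weights exactly.

The difficulty is that the optimum decides which clients are served in which way. We fix a tentative division using a distance allowance for each client. We then write a linear program in which any point may deviate from that division. If some solution makes every deviation rare, we round it. Otherwise we obtain a hyperplane that separates our allowances from the correct ones.

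Repairing the rare deviations uses extra weight. We bound this weight by a small fraction of a guessed vector $Q$, which measures the weight of the optimal facilities that are cheapest to close. The program reserves $Q$ for facilities that can be rounded. Scaling these down slightly pays for the repair.

**Parameters.** Assume that $\epsilon$ is rational, and set
$$\eta=\frac{\epsilon}{22},\qquad K=\Big\lceil\frac{3(T+1)}{\eta}\Big\rceil,\qquad L=16^J,\qquad L'=256L,$$
where $J$ is the least integer with $(1+\eta)^J\ge2K$. Also set
$$\Gamma=(\lfloor4/\eta\rfloor+1)^T,\qquad \delta'=\frac{\eta}{12T},\qquad \delta=\frac{\delta'}{2\Gamma},\qquad M=\frac{2K(16L)^p}{\eta}.$$
The algorithm guesses a positive number $B\ge\mathrm{OPT}$. Put
$$B_1=5MB,\qquad B_2=8(L')^pB_1/\delta .$$
Both are $O(B)$. Let $r_0$ be the largest integer power of $16$ with $nr_0^p\le B$. The *scales* are $r_0,16r_0,16^2r_0,\dots$

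Write $\mathrm{Ball}(u,r)$ for the set of points within distance $r$ of $u$, and $N(u,r)$ for the number of clients in it. Define
$$\mathrm{rad}(u,\theta)=\min\{\text{scales } r: N(u,r)\ge K\theta\},\qquad \tau(f,\theta)=\theta\cdot\mathrm{rad}(f,\theta)^p,$$
with $\min\emptyset=\infty$. Thus $\tau(f,\theta)$ bounds the cost of spreading a load $\theta$ from $f$ over $K\theta$ clients.

### 5.1 Serving clients through their neighbors

A *routing* consists of numbers $x_{cf}\ge0$ and $h_{cc'}\ge0$ with $\sum_f x_{cf}+\sum_{c'}h_{cc'}=1$ for every client $c$. The amount $x_{cf}$ is served by $f$. The amount $h_{cc'}$ is *handed* to the client $c'$, which may be $c$ itself.

The *congestion* is $\max_{c'}\sum_c h_{cc'}$, and
$$\mathrm{cost}(x,h)=\sum x_{cf}\,d(c,f)^p+\sum h_{cc'}\,d(c,c')^p .$$
We use these terms also when the row sums are below one.

**Lemma 5.3.** *Suppose a routing uses only facilities of $S$, has $\sum_c x_{cf}\le\zeta(f)$ for all $f$, and has congestion at most $\epsilon/2$. Then an assignment to $S$ with loads at most $\lceil(1+\epsilon)\zeta(f)\rceil$ and cost $O(\mathrm{cost}(x,h))$ can be found in polynomial time.*

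The next lemma rounds facilities whose load is small compared with their surroundings. No weight coordinate increases.

**Lemma 5.4.** *Let $I$ be a set of items. Item $i$ has a facility $f_i$, an opening $y_i\in(0,1]$, a size $\theta_i>0$ and a scale $R_i$. Let $x_{ci}\ge0$ satisfy $\sum_i x_{ci}\le1$ and $\sum_c x_{ci}=\theta_iy_i$. Let numbers $a'_c\ge0$ be given. Suppose each $\mathrm{Ball}(f_i,R_i)$ contains at least $K\theta_i/2$ clients, at least $\theta_i/2$ of which have $a'_c\ge R_i$.*

*Then one can find, in polynomial time, a set $I'\subseteq I$ and a pair $(x',h')$ with the same row sums as $x$ such that:*

1. *$\sum_{i\in I'}\omega(f_i)\le\sum_{i\in I}y_i\,\omega(f_i)$;*
2. *$x'$ uses only $I'$ and places load at most $\theta_i$ on item $i$;*
3. *$h'$ has congestion at most $\eta$;*
4. *$\mathrm{cost}(x',h')=O\big(\mathrm{cost}(x,0)+\sum_i\theta_iy_iR_i^p+\sum_c(a'_c)^p\big)$.*

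### 5.2 Islands

An island $A$ is a set of points together with a scale $r_A$. Let $m_A=|A\cap C|$ and $V_A=m_Ar_A^p$. We say that $A'$ is *above* $A$ if $A\subseteq A'$ and $r_A<r_{A'}$. Maximality of islands always refers to this order. Under an assignment $\rho$, a client $c$ *crosses* $A$ if exactly one of $c$ and $\rho(c)$ lies in $A$.

**Lemma 5.5.** *There is a family of islands, computable in polynomial time per scale, with the following properties.*

*(a) Each island has $m_A\ge1$ and diameter at most $8r_A$. Two distinct islands are disjoint, or one is above the other.*

*(b) Under any assignment, at most $\eta m_A$ clients cross $A$ and travel distance at most $r_A$.*

*(c) Suppose $N(u,r)\ge s>0$ for a point $u$ and a scale $r$. Then either $N(u,Lr)\ge2Ks$, or some island $A\supseteq\mathrm{Ball}(u,r)$ has $r\le r_A\le Lr$ and $m_A\le2Ks$.*

The algorithm builds the islands up to the first scale $r$ that is at least the diameter of $C\cup F$ and has $r^p>B_2$. At that scale a single island contains every point.

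### 5.3 The linear program

Fix an integer vector $0\le Q\le\kappa$, and define
$$e_g=\frac{\eta(Q_g+1)}2,\qquad \mathrm{price}(f)=\sum_{g=1}^T\frac{\omega_g(f)}{Q_g+1}.$$
The *grid* consists of the $\Gamma$ vectors $\nu$ with $\nu_g\in\{0,e_g,\dots,\lfloor4/\eta\rfloor e_g\}$ for all $g$.

**Allowances.** A vector $b\in\mathbb Q^C$ is a *candidate* if $b_c\ge r_0^p$ for all $c$ and $\sum_c b_c\le2B_1$. It gives client $c$ the allowance $a_c=(b_c/\delta)^{1/p}$. We use the following terms.

- An island $A$ is *affordable* if $r_A\le a_c$ for all its clients.
- It is *crowded* if $\mathrm{rad}(u,2m_A)\le L'r_A$ for all $u\in A$.
- A *hub* is a maximal affordable island that is not crowded.
- An island is *admissible* if it is a hub or is unaffordable.
- A client is *free* if it lies in no hub.

Every island below an affordable island is affordable. The maximal affordable islands satisfy $\sum V_A\le2B_1/\delta$.

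Let $R(f,\theta)$ be the least scale $R$ such that $\mathrm{Ball}(f,R)$ contains at least $K\theta$ clients, at least $\theta$ of which have $L'a_c\ge R$. It is $\infty$ if there is no such scale.

**Plans and packings.** A *plan* for $A$ is a set of facilities in $A$ with positive integer loads $\theta_f\le\zeta(f)$ whose sum lies in $[(1-2\eta)m_A,\,m_A]$. Some of these facilities may be *marked*. The cost of the plan, which must be finite, is
$$V_A+\sum_{f\text{ marked}}\tau(f,\theta_f).$$
Its *label* consists of its total weight and the weight of its unmarked facilities. For each island and each attainable label of total weight at most $\kappa$, we keep one cheapest plan.

A *$\nu$-packing* is a family of disjoint admissible islands, each with a kept plan. Its total weight must be at most $\kappa-\nu$, and its unmarked weight at most $\kappa-Q$. Its cost is the sum of the plan costs.

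For a hub $H$, put
$$\tau_H=2m_H\max_{u\in H}\mathrm{rad}(u,2m_H)^p .$$
Call $H$ *removable* if $\tau_H\le B_2$. For such a hub, let $\pi_H$ be the least price of a kept plan, and put $\sigma_H=(\pi_H-T\tau_H/B_2)^+$. If it has no kept plan, put $\sigma_H=0$.

**The polytope $P(b,\nu)$.** A point consists of:

- a distribution over $\nu$-packings;
- values $x_{cf},h_{cc'}\ge0$ for free clients $c$, all facilities $f$ and all clients $c'$;
- values $y_{f\theta}\ge0$ for integers $1\le\theta\le\zeta(f)$ with $R(f,\theta)<\infty$;
- a deviation $\xi_u\in[0,1]$ for every point $u$.

Write $y_f=\sum_\theta y_{f\theta}$. Let $z_H$ be the probability that the hub $H$ itself belongs to the packing. Let $o_H$ be the probability that it is *uncovered*, meaning that no island of the packing contains it. The constraints are as follows.

**(C1)** Every free client $c$ has $1-\xi_c\le\sum_f x_{cf}+\sum_{c'}h_{cc'}\le1$. The congestion of $h$ is at most $4\eta$.

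**(C2)** Every $f$ has $y_f\le1$ and $\sum_c x_{cf}=\sum_\theta\theta y_{f\theta}$. Moreover, $\sum_f y_f\,\omega(f)\le\nu+e$.

**(C3)** Every admissible island $A$ satisfies
$$\sum_{f\in A}\Big(\sum_{c\notin A}x_{cf}-\xi_f\,\zeta(f)\Big)^+\le2\eta m_A .$$

**(C4)** For every hub $H$ and client $c\in H$, we have $z_H\ge1-\xi_c$.

**(C5)** Hubs that are not removable have $o_H=0$. Over the removable hubs, $\sum o_H\tau_H\le\delta B_2$ and $\sum z_H\sigma_H\le T$.

**(C6)** Both $\mathrm{cost}(x,h)$ and $\sum y_{f\theta}\,\theta R(f,\theta)^p$ are at most $B_2$. The expected cost of the packing is at most $3TB_2$.

**Deviations.** For a point $u$, let $A$ be the lowest unaffordable island containing it. Fix a client $\hat u\in A$ with $a_{\hat u}<r_A$. Define the linear function
$$\Xi_u(b')=\delta\,\frac{b'_{\hat u}}{b_{\hat u}}+\delta\,\frac{b'_u}{b_u},$$
omitting the second term when $u$ is a facility. Note that $\Xi_u(b)\le2\delta$.

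The first lemma below provides a fixed target for the search. The second rounds any point whose deviations are small.

**Lemma 5.6.** *If $\mathrm{OPT}\le B$, there exist $Q$ and a candidate $b^*$ with $\sum_c b^*_c\le B_1$ such that the following holds. For every candidate $b$, some grid vector $\nu$ admits a point of $P(b,\nu)$ with $\xi\le\Xi(b^*)$.*

**Lemma 5.7.** *From a point of $P(b,\nu)$ with $\xi_u\le\delta'$ for all $u$, one can compute an $\epsilon$-overloaded solution with $\omega(S)\le\kappa$ and cost $O(B)$. The time is polynomial in the size of the linear program.*

Appendix B proves the lemmas and combines them through the ellipsoid method.

## 6 Conclusions and Discussion

**Conclusions.** For a constant number of groups, an arbitrarily small relative overload suffices for a constant-factor approximation in polynomial time. Fairness and the bound on the number of centers hold exactly, for both objectives and for arbitrary capacities.

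**Limitations.** We do not remove the overload, so we do not improve the guarantees of [1] when capacities must be met exactly. Because of the ceiling, even a facility of very small capacity may receive one extra client.

The approximation constant is large. For fixed $p$, the proof gives $(2T/\epsilon)^{O(T+1/\epsilon)}$, with $T\le2^t$ in the fair-range case. The exponent of the running time is $O(2^t)$, compared with $O(t)$ in [1].

**Broader impact.** Our results are theoretical. They guarantee group representation among the centers, but not an even distribution of the overload among groups. This matters when the centers are people.

## A Hardness of Approximation with Many Groups

*Proof of Theorem 4.1.* Satisfiability is NP-hard when each variable occurs at most three times [18]. After pure literals are eliminated, each literal occurs at most twice. Choose an integer $D$ with $\lceil(1+\epsilon)D\rceil<2D$.

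Create a location with $2D$ clients for each literal, a location with $D$ clients for each clause, and one empty location. These are the leaves of a star with unit edges. Create the following disjoint groups.

- Each variable has a group of two facilities of capacity $2D$, one at each of its literals.
- Each literal has two groups, each containing a facility of capacity $D$ at the literal. If the literal has a $j$-th occurrence, its $j$-th group also contains a facility of capacity $D$ at that clause.
- A final group consists of one facility of capacity $|C|$ at the empty location.

Require exactly one center from each group, and let $k$ be the number of groups. The final group makes every such choice feasible.

Suppose the formula is satisfiable. Open the large facility at each true literal and both small facilities at each false literal. Open the small facilities of true literals at their clauses wherever possible. This solution has cost zero.

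Conversely, consider an $\epsilon$-overloaded solution of cost zero. Call a literal true if its large facility is open. By the choice of $D$, a false literal needs both of its small facilities. Every clause has an open facility, which must therefore come from a true literal. Hence the formula is satisfiable, and any finite approximation factor decides satisfiability. ∎

## B A Polynomial-Time Approximation Algorithm

### B.1 Serving clients through their neighbors

*Proof of Lemma 5.3.* Start with one unit of mass at each client. In each step, mass at $c$ moves to the facility $f$ with probability $x_{cf}$ and stops there, or moves to the client $c'$ with probability $h_{cc'}$.

By induction, every client holds mass at most $(\epsilon/2)^j$ after $j$ steps. Hence all mass eventually stops, and $f$ receives at most
$$\frac{\sum_c x_{cf}}{1-\epsilon/2}\le(1+\epsilon)\zeta(f).$$

The moves of step $j+1$ cost at most $2^{-j}\mathrm{cost}(x,h)$. By the triangle inequality and Minkowski's inequality, the resulting fractional assignment costs at most $(\sum_{j\ge0}2^{-j/p})^p\,\mathrm{cost}(x,h)$. A minimum-cost flow with capacities $\lceil(1+\epsilon)\zeta(f)\rceil$ gives an integral assignment of no greater cost. ∎

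*Proof of Lemma 5.4.*

**Forming bundles.** While items remain, choose a remaining item $i$ of largest size as a *leader*. Its *neighbors* are the remaining items $j$ with $d(f_i,f_j)\le R_i+R_j$, including $i$ itself.

Put all neighbors with $R_j\ge R_i$ into the bundle of $i$. Then add further neighbors one at a time, until the bundle's load $\Lambda=\sum_j\theta_jy_j$ is at least $K\theta_i$ or no neighbor is left. Remove the bundle, and call it *full* if $\Lambda\ge K\theta_i$.

This procedure has two consequences.

- The balls $\mathrm{Ball}(f_i,R_i)$ of the leaders of non-full bundles are disjoint, because such a bundle takes all neighbors.
- If the balls of two leaders meet, the later leader has a strictly smaller scale.

Each leader's ball contains at least $\theta_i/2$ clients with $a'_c\ge R_i$. The second fact therefore gives
$$\sum_{i\text{ leader}}\theta_iR_i^p\le2\sum_c\ \sum_{\text{scales }R\le a'_c}R^p\le4\sum_c(a'_c)^p. \tag{1}$$

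Every item in the bundle of $i$ has load at most $\theta_i$. Thus its items with $R_j<R_i$ have total load at most $(K+1)\theta_i$. Summing over this bundle,
$$\sum_j\theta_jy_j\,d(f_j,f_i)^p\le2^p\sum_j\theta_jy_jR_j^p+2^p(K+1)\theta_iR_i^p. \tag{2}$$

**Rounding a bundle.** Minimize $\sum_j\theta_jy'_j\,d(f_j,f_i)^p$ over $0\le y'\le1$, subject to
$$\sum_j\theta_jy'_j=\Lambda,\qquad \sum_jy'_j\,\omega(f_j)=\sum_jy_j\,\omega(f_j).$$
An optimal vertex has at most $T+1$ fractional coordinates. Put the items with $y'_j=1$ into $I'$. Since weights are nonnegative, statement 1 follows. The chosen items have total size $\Lambda-D$, where $0\le D\le(T+1)\theta_i$.

Let $s_c$ be the amount that $c$ sends to the bundle under $x$. Set $x'_{cj}=s_c\theta_j/\Lambda$ for each chosen $j$, which gives statement 2. Client $c$ hands on the remaining amount $s_cD/\Lambda$ as follows.

- In a full bundle, it is divided among the clients $c'$ in the proportions $s_{c'}/\Lambda$. In total, $c'$ receives at most $s_{c'}(T+1)/K$.
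- In a non-full bundle, it is divided equally among the clients in the leader's ball. Each receives at most $2(T+1)/K$.

For each $c'$, the values $s_{c'}$ sum to at most one over all bundles. Also, $c'$ lies in at most one ball used in the second case. The congestion is therefore at most $3(T+1)/K\le\eta$.

To bound the cost, send every new movement through $f_i$. We have
$$\sum_c s_c\,d(c,f_i)^p\le2^p\sum_{c,j}x_{cj}\,d(c,f_j)^p+2^p\sum_j\theta_jy_j\,d(f_j,f_i)^p.$$
This bounds the legs into $f_i$, and also the legs from $f_i$ to clients in a full bundle. The legs to chosen items cost at most the left side of (2). The legs to clients in a non-full bundle cost at most $(T+1)\theta_iR_i^p$. Summing over the bundles and applying (1) and (2) proves statement 4. ∎

### B.2 Constructing the islands

*Proof of Lemma 5.5.* Call a point $v$ *flat* at scale $r$ if $N(v,r)\ge1$ and $N(v,16r)\le(1+\eta)N(v,r)$.

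Suppose $u$ and $v$ are flat at scale $r$ and $d(u,v)\le15r$. If no client were within distance $r$ of both, flatness would give $N(u,r)\le\eta N(v,r)$ and $N(v,r)\le\eta N(u,r)$. This is impossible, so $d(u,v)\le2r$.

Process the scales in increasing order. At scale $r$, choose a maximal set of flat points at pairwise distances greater than $15r$. Every flat point is within $2r$ of a chosen one. For each chosen $v$, create an island consisting of $\mathrm{Ball}(v,3r)$ and all maximal earlier islands that meet this ball.

(a) By induction, earlier islands have diameter at most $r/2$. The new island therefore lies in $\mathrm{Ball}(v,4r)$, and islands of the same scale are disjoint. Every earlier island is contained in the new island or is disjoint from it.

(b) A client that crosses the island and travels at most $r$ has distance in $(2r,5r]$ from $v$. By flatness, there are at most $\eta N(v,r)\le\eta m_A$ such clients.

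(c) Suppose $N(u,Lr)<2Ks$. Since $(1+\eta)^J\ge2K$, the point $u$ is flat at some scale $r'$ with $r\le r'\le Lr/16$. A point chosen at scale $r'$ lies within $2r'$ of $u$. Its island contains $\mathrm{Ball}(u,r')$ and lies in $\mathrm{Ball}(u,6r')\subseteq\mathrm{Ball}(u,Lr)$. It therefore has fewer than $2Ks$ clients. ∎

### B.3 Representing an optimal solution

*Proof of Lemma 5.6.* Fix an optimal solution $(S^*,\rho^*)$ in which every facility $f\in S^*$ has load $\theta^*_f\ge1$. Put $\ell_c=\max\{d(c,\rho^*(c)),r_0\}$, so that $\sum_c\ell_c^p\le2B$.

**Defining $b^*$.** For $f\in S^*$, let $r_f$ be the least scale such that at most $\eta\theta^*_f$ of its clients are farther than $r_f$ from it. Call those clients *far* and its other clients *near*. At least half of its clients are near. By minimality, at least $\eta\theta^*_f$ of its clients have $\ell_c\ge r_f/16$. Hence
$$\theta^*_fr_f^p\le\frac{16^p}{\eta}\sum_{c:\rho^*(c)=f}\ell_c^p. \tag{3}$$

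Call an island $A$ *leaky* if more than $2\eta m_A$ clients cross it under $\rho^*$. Call it *paid* if
$$\sum_{c:\ c\in A\text{ or }\rho^*(c)\in A}\ell_c^p\ge V_A/M.$$
A client contributes to at most two islands of any disjoint family. Therefore the maximal paid islands satisfy $\sum V_A\le4MB$. In particular, the algorithm builds every paid island.

*Claim 1. Every leaky island is paid. If it is not crowded, some island above it is also paid.*

By Lemma 5.5(b), the crossing clients contribute at least $\eta V_A$, which proves the first statement. For the second, apply Lemma 5.5(c) to a point of $A$, with $r=16r_A$ and $s=m_A$. The first alternative would make $A$ crowded. The second gives an island $A'$ above $A$ with $V_{A'}\le2K(16L)^pV_A=M\eta V_A$. Thus $A'$ is paid.

*Claim 2. For every $f\in S^*$, either $\mathrm{rad}(f,\theta^*_f)\le Lr_f$, or $\mathrm{Ball}(f,r_f)$ lies in a paid island of scale at least $r_f$.*

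Apply Lemma 5.5(c) with $u=f$, $r=r_f$ and $s=\theta^*_f/2$. The first alternative gives the radius bound. In the second, $V_A\le KL^p\theta^*_fr_f^p$, so $A$ is paid by (3).

Let $R_c$ be the largest of $r_{\rho^*(c)}$ and the scales of the paid islands containing $c$. Set $b^*_c=R_c^p$. Then $b^*_c\ge r_0^p$, and
$$\sum_c b^*_c\le2\cdot16^pB/\eta+4MB\le B_1 .$$

**Defining $Q$.** Write $\tau_f=\tau(f,\theta^*_f)$. For each coordinate $g$, list the facilities of $S^*$ with $\omega_g(f)>0$ and $\tau_f\le B_2$, in increasing order of $\tau_f/\omega_g(f)$. Take the shortest prefix whose $\tau$-sum is at least $B_2$, or the whole list if there is none.

Let $X$ be the union of these $T$ prefixes, and set $Q=\omega(X)$. Then $\sum_{f\in X}\tau_f\le2TB_2$ and $\mathrm{price}(X)\le T$.

A listed facility outside the $g$-th prefix has ratio at least $B_2/Q_g$. Consequently, every $f\in S^*\setminus X$ with $\tau_f\le B_2$ satisfies
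$$\omega(f)\le\frac{\tau_f}{B_2}\,Q,\qquad\text{and hence}\qquad\mathrm{price}(f)\le\frac{T\tau_f}{B_2}. \tag{4}$$

Neither $b^*$ nor $Q$ depends on $b$. Now fix any candidate $b$.

**Deviations and closed islands.** Call a point *disturbed* if it lies in a paid unaffordable island, or if it is a client $c$ with $R_c>a_c$. Let $\xi$ be the indicator vector of the disturbed points.

A paid unaffordable island containing $u$ also contains $\hat u$ and has scale greater than $a_{\hat u}$. In that case $b^*_{\hat u}>b_{\hat u}/\delta$. Likewise, $R_c>a_c$ means $b^*_c>b_c/\delta$. Hence $\xi\le\Xi(b^*)$.

Let $\mathcal N$ consist of the maximal islands among those that are paid or affordable. They are disjoint, and $\sum_{A\in\mathcal N}V_A\le3B_1/\delta$. Call the members of $\mathcal N$ that are not crowded *closed*. They have the following properties.

- Closed islands are not leaky, by Claim 1 and maximality.
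- A closed island is a hub or is paid and unaffordable. It is therefore admissible and contains no undisturbed free client.
- A hub that is not closed lies below a paid unaffordable member of $\mathcal N$. All its points are therefore disturbed.

**Mobile facilities.** Call $f\in S^*$ *mobile* if it lies in no closed island. We give each mobile facility a scale $R_f\ge\mathrm{rad}(f,\theta^*_f)$.

If the first alternative of Claim 2 holds, set $R_f=Lr_f$. Otherwise $\mathrm{Ball}(f,r_f)$ lies in a member $A$ of $\mathcal N$ with $r_A\ge r_f$. This member is crowded, since $f$ is mobile. Set $R_f=L'r_A$. The facilities associated with $A$ in this way have all their near clients in $A$, so their total load is at most $2m_A$. In particular, $R_f\ge\mathrm{rad}(f,\theta^*_f)$.

It follows that
$$\sum_{f\text{ mobile}}\tau_f\le\sum_{f\text{ mobile}}\theta^*_fR_f^p\le L^pB_1+6(L')^pB_1/\delta\le B_2. \tag{5}$$
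By (4), the mobile facilities have total weight at most $2Q$. Choose a grid vector $\nu$ such that this weight lies between $\nu$ and $\nu+e$.

**The packing.** For each closed island $A$, take the facilities of $S^*\cap A$ that serve clients of $A$. The load of each is the number of clients of $A$ that it serves. Mark those in $X$. Since $A$ is not leaky, this is a plan. Replace it by the kept plan with the same label.

These plans have total weight at most $\kappa-\nu$ and unmarked weight at most $\kappa-Q$. Their total cost is at most $3B_1/\delta+2TB_2\le3TB_2$. Give this packing probability one. Constraint (C4) holds because every hub is closed or entirely disturbed.

**The free clients.** Disturbed free clients get zero rows in $x$ and $h$. For an undisturbed free client $c$ with $f=\rho^*(c)$, there are three cases.

1. If $c$ is far, hand it in equal parts to the near clients of $f$. Each part travels at most $2d(c,f)$.
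2. If $c$ is near and $f$ lies in a closed island $A$, hand it in equal parts to the clients of $A$. Each part travels at most $d(c,f)+8r_A$. Such clients cross $A$, so there are at most $2\eta m_A$ of them.
3. If $c$ is near and $f$ is mobile, set $x_{cf}=1$.

Each of the first two cases creates congestion at most $2\eta$, so (C1) holds. Also $\mathrm{cost}(x,h)\le2^pB+16^p\cdot3B_1/\delta\le B_2$.

If $f$ receives $\theta\ge1$ clients in case 3, set $y_{f\theta}=1$. These clients are undisturbed, so they have $a_c\ge R_c\ge r_f$. If $R_f$ was defined through an island $A$, they lie in $A$. Then $A$ is affordable, and so $a_c\ge r_A$.

In both cases these $\theta$ clients lie in $\mathrm{Ball}(f,R_f)$ and have $L'a_c\ge R_f$. Thus $R(f,\theta)\le R_f$. Together with (5) and the choice of $\nu$, this proves (C2) and (C6).

**Constraint (C3).** Let $A$ be admissible. If $A$ is not leaky, it receives at most $2\eta m_A$ clients from outside, so the constraint holds. If $A$ is leaky, it is paid and unaffordable, or it is a hub that is not closed. In either case all its facilities have $\xi_f=1$, and every term vanishes.

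**Constraint (C5).** An uncovered hub $H$ lies below a crowded maximal paid island $A$. Hence $\tau_H\le2m_H(L'r_A)^p$. Summing over the uncovered hubs gives at most $2(L')^pB_1\le\delta B_2$. In particular, all of them are removable.

Now let $H$ be a closed removable hub. It is not leaky, so $\sum_{f\in S^*\cap H}\theta^*_f\le2m_H$. Therefore $\sum_{f\in S^*\cap H}\tau_f\le\tau_H\le B_2$. By (4),
$$\pi_H\le\mathrm{price}(X\cap H)+T\tau_H/B_2 .$$
Summing over these hubs yields $\sum z_H\sigma_H\le\mathrm{price}(X)\le T$. ∎

### B.4 Rounding the linear program

*Proof of Lemma 5.7.*

**Choosing a packing.** By (C4), every hub has $z_H\ge1-\delta'\ge1/2$ and $o_H\le\delta'$. In particular, every hub has a kept plan. Summing over removable hubs and using (C5),
$$\sum o_H\pi_H\le\frac{T}{B_2}\sum o_H\tau_H+\sum o_H\sigma_H\le T\delta+2T\delta'\le3T\delta'.$$
The expected packing cost is at most $3TB_2$. By averaging, some packing in the support costs at most $6TB_2$ and leaves uncovered hubs with $\sum\pi_H\le6T\delta'=\eta/2$.

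Choose this packing, and add each uncovered hub with a plan of least price. By the definition of price, the added plans have total weight at most $e$.

No admissible island lies below a hub, so the resulting family $\mathcal A$ is disjoint. It covers every hub and has $\sum_{A\in\mathcal A}V_A=O(B)$. Let $\bar\theta_f$ be the load of $f$ in these plans, or zero if it is not used.

**Building a routing.** A client in $A\in\mathcal A$ discards any rows it has in $x$ and $h$. It sends $\bar\theta_f/m_A$ to each facility $f$ of the plan, and hands the remainder, at most $2\eta$, to itself. This costs at most $8^pV_A$ per island.

Every other client is free. It keeps its rows and hands the remainder, at most $\delta'\le2\eta$, to itself.

A facility $f\in A\in\mathcal A$ may now serve both its plan and some $x$-load $s_f\le y_f\zeta(f)$ from outside $A$. Reduce this $x$-load, if necessary, to $y_f(\zeta(f)-\bar\theta_f)$. With $\lambda=\min\{y_f,\xi_f\}$, the amount removed is at most
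$$\big(s_f-\lambda\zeta(f)\big)^++\lambda\bar\theta_f\le\big(s_f-\xi_f\zeta(f)\big)^++\delta'\bar\theta_f .$$
By (C3), the total removed in $A$ is at most $3\eta m_A$. Hand it in equal parts to the clients of $A$, which lengthens each affected movement by at most $8r_A$.

We now have a routing of cost $O(B)$ and congestion at most $2\eta+4\eta+3\eta=9\eta$.

**Creating items.** Declare the unmarked facilities of the chosen packing, and all facilities of the added plans, to be *fixed*. Start with $a'_c=L'a_c$, and create two kinds of items for Lemma 5.4.

First, each marked facility $f$ of the packing gives an item carrying its plan load. The item has opening $1$, size $\bar\theta_f$ and scale $\mathrm{rad}(f,\bar\theta_f)$. Raise $a'_c$ to at least this scale for $\bar\theta_f$ clients in the corresponding ball. This increases $\sum_c(a'_c)^p$ by at most $\tau(f,\bar\theta_f)$.

Second, each facility with positive remaining $x$-load gives an item carrying that load. Its opening is $y_f$, and its size is that load divided by $y_f$. The size is at most $\zeta(f)-\bar\theta_f$. It is also at most the original mean $\mu_f=\sum_\theta\theta y_{f\theta}/y_f$.

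To choose its scale, consider the values $\theta\ge\mu_f/2$ with $y_{f\theta}>0$. They account for at least half of $\sum_\theta\theta y_{f\theta}$. Let $R$ be the least $R(f,\theta)$ among them. Then both ball conditions of Lemma 5.4 hold, and
$$\mu_fy_fR^p\le2\sum_\theta y_{f\theta}\,\theta R(f,\theta)^p .$$
By (C6) and the bound on the packing cost, all three terms in statement 4 of Lemma 5.4 are $O(B)$.

**Restoring the budget.** Multiply the opening of every item, and every amount sent to it, by $1-\eta$. Each client hands the freed amount to itself. This leaves the sizes unchanged and raises the congestion to at most $10\eta$.

The fixed facilities have weight at most $\kappa-Q+e$. Before scaling, the fixed facilities and the fractionally opened items together had weight at most
$$(\kappa-\nu)+e+(\nu+e)=\kappa+2e .$$
After scaling, their combined weight in coordinate $g$ is therefore at most
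$$\eta(\kappa_g-Q_g+e_g)+(1-\eta)(\kappa_g+2e_g)\le\kappa_g-\eta Q_g+2e_g=\kappa_g+\eta .$$

Apply Lemma 5.4, and let $S$ consist of the fixed facilities and the facilities of the chosen items. Since $\omega_g(S)$ is an integer and $\eta<1$, we get $\omega(S)\le\kappa$.

A facility carries at most $\bar\theta_f$ through its plan or its first item, and at most $\zeta(f)-\bar\theta_f$ through its second item. The final routing thus respects the capacities. It has cost $O(B)$ and congestion at most $11\eta=\epsilon/2$. Lemma 5.3 completes the proof. ∎

### B.5 Proof of Theorem 5.2

**Size of the linear program.** The kept plans are computed by a knapsack dynamic program over the facilities of each island. Its state consists of the label and the total load.

By Lemma 5.5(a), the points can be ordered so that every island is an interval. Form an acyclic graph whose nodes record a position in this order and an accumulated label. An arc either skips one point, or traverses an admissible island using one of its kept plans.

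The $\nu$-packings correspond to the paths from the initial node to final nodes with permitted labels. Distributions over them can therefore be represented by unit flows. The probabilities $z_H$ and $o_H$ and the expected cost are linear in the flow. A path decomposition recovers a distribution whose support is no larger than the number of arcs.

Constraint (C3) becomes linear with one auxiliary variable per term. Hence $P(b,\nu)$ has a formulation of size $(nW)^{O(T)}$.

**Round or cut.** Fix $B$ and $Q$. For a candidate $b$, let $Z(b)$ be the convex hull of the projections onto $\xi$ of the polytopes $P(b,\nu)$. It is described by taking one scaled copy of each nonempty polytope, with nonnegative multipliers summing to one. If $Z(b)$ is empty, discard the current guesses. Otherwise minimize $\max_u\xi_u$ over $Z(b)$.

Suppose the minimum is at most $2\delta$. Some $\nu$ has multiplier at least $1/\Gamma$. Its component is a point of $P(b,\nu)$ with all deviations at most $2\Gamma\delta=\delta'$. Lemma 5.7 then gives a solution of cost $O(B)$.

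Suppose instead that the minimum exceeds $2\delta$. Linear programming duality gives a probability vector $\psi$ with $\psi\cdot\xi>2\delta$ for all $\xi\in Z(b)$. If $B\ge\mathrm{OPT}$ and $Q$ is the vector from Lemma 5.6, then
$$\psi\cdot\Xi(b')>2\delta\ge\psi\cdot\Xi(b)\qquad\text{for every }b'\ge b^* .$$
This is a linear inequality in $b'$, and it separates $b$ from the cube $b^*+[0,B_1/n]^C$.

Every point of this cube satisfies the inequalities that define a candidate. A vector that is not a candidate is therefore also separated from the cube.

Run the ellipsoid method [19] from a ball containing all candidates. Every unsuccessful iteration retains the cube. The ratio of the initial volume to the volume of the cube is $n^{O(n)}$, so some iteration succeeds within polynomially many steps. We stop any run that exceeds this bound.

**The guesses.** Try all choices of $Q$, of which there are at most $(W+1)^T$. For $B$, try all powers of two from a sufficiently small positive constant up to the first one exceeding $n\max_{u,v}d(u,v)^p$. Return the cheapest solution found.

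Every solution found satisfies the budgets, whether or not the guesses were correct. If $\mathrm{OPT}>0$, some guess has $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the smallest guess yields an integral cost below one, which is zero. ∎

### B.6 Proof of Theorem 5.1

Following [6, 1], partition $F$ into $T\le2^t$ classes $F_1,\dots,F_T$ of facilities with identical group memberships. Whether a set satisfies the fair-range constraints and the bound $k$ depends only on how many facilities it takes from each class.

Enumerate all count vectors $\kappa$ with $0\le\kappa_g\le|F_g|$ that satisfy these constraints. There are at most $(n+1)^T$ of them. For each, run the algorithm of Theorem 5.2, giving the facilities of $F_g$ the $g$-th unit vector as their weight.

When a run returns a set $S$, add unused facilities until $|S\cap F_g|=\kappa_g$ for every $g$. Keep the assignment unchanged. The result has at most $k$ centers and meets every lower and upper bound.

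One of the enumerated vectors is the count vector of an optimal solution. The cheapest result therefore costs $O(\mathrm{OPT})$. ∎
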